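# Certifying Surrogate Gradients for Offline Black-Box Optimization via Quadrature Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers follow the gradient of a surrogate that is trained on function values alone. The gradient matching method of Hoang et al. (2024) compares label differences with line integrals of the surrogate's gradient, computed by a trapezoid rule with $\kappa$ panels, and adds a regression term. With exact integrals, this loss reduces to regression and places no bound on the gradient error. We ask whether the loss that is actually computed does better than the loss it approximates, and show that it does. For Gaussian-smoothed inputs, it bounds the $L^2$ gradient error with explicit, dimension-free constants and no assumption on the surrogate's curvature. The dependence on $\kappa$ is optimal. We also determine what happens without the regression term. For Gaussian inputs in dimension $d$ and $\kappa\ge2$, the best constant has order $\kappa\exp(\Theta(d/\kappa^2))$, and a surrogate with reversed gradients can attain zero empirical loss on exponentially many samples. Finally, we extend the guarantee, away from bin boundaries, to the monotone trajectories used in practice.

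## 1. Introduction

In many design problems, the objective can be measured only by a costly experiment, and new designs must be proposed from a fixed record of past measurements. A common approach fits a surrogate to this record and runs gradient ascent on it. Hoang et al. (2024) bound the resulting performance gap by the error in the surrogate's gradient. Their algorithm, MATCH-OPT, aims to reduce this error without observing any gradients. It asks the integral of the surrogate's gradient between two inputs to equal the difference of their labels.

This integral, however, is just a difference of two surrogate values. The exact loss is therefore twice the variance of the regression residual, and a small, rapidly oscillating residual makes it small while the gradient error is large. What separates the algorithm's loss from a pairwise regression loss is the error of its numerical integration. Hoang et al. use the trapezoid rule, and report that five panels work best and that an added regression term usually helps.

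These observations suggest two questions. *First*, does discretization give the loss a control over gradients that the exact loss lacks? *Second*, is the regression term needed for that control?

**Contributions.** We answer both questions affirmatively.

**1.** We prove that the discretized loss with its regression term bounds the gradient error, with constants independent of the dimension and of the surrogate. The bound covers ReLU networks of any size and has optimal order in $\kappa$ (Section 3).

**2.** We determine the best constant without the regression term, up to absolute constants in the prefactor and the exponent. It is exponential in $d/\kappa^2$ for $\kappa\ge2$, and no choice of $\kappa$ brings it below order $\sqrt d$ (Section 3).

**3.** We extend the bound to pairs drawn from adjacent percentile bins, and derive consequences for the choice of $\kappa$ and for the performance gap (Section 4).

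## 2. Background and Problem Setup

**Offline Data.** Inputs are drawn from a distribution $P$ on $\mathbb R^d$ and labeled by a target $g$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|v\|_P^2=\mathbb E_{X\sim P}|v(X)|^2$. We omit the subscript for a standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Surrogate Model.** A function is *admissible* if it is locally Lipschitz and its gradient grows at most exponentially. The surrogate $f$ is any admissible function. The target is admissible and twice continuously differentiable. The *gradient gap* is $\|\nabla f-\nabla g\|_P$.

**Gradient Matching Loss.** Put $z_t=(1-t)x+ty$. The trapezoid rule has nodes $t_u=u/\kappa$ for $0\le u\le\kappa$. Its weights are $w_0=w_\kappa=1/(2\kappa)$ and $w_u=1/\kappa$ otherwise. Define
$$
Q_\kappa f(x,y)=\sum_{u=0}^{\kappa}w_u\,(y-x)\cdot\nabla f(z_{t_u}),\qquad R_f(x,y)=g(y)-g(x)-Q_\kappa f(x,y).
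$$
For independent $X,Y\sim P$, let
$$
\mathfrak L_{\rm grad}(f)=\mathbb E\,R_f(X,Y)^2,\qquad \mathfrak L_{\rm val}(f)=\|f-g\|_P^2,\qquad \mathfrak L=\mathfrak L_{\rm grad}+\mathfrak L_{\rm val}.
$$
This is the MATCH-OPT loss with random pairs. Its trajectory version appears in Section 4.

With exact integration, $\mathfrak L_{\rm grad}(f)$ becomes $2\operatorname{Var}(f-g)$; see also Zhu et al. (2025, Theorem 1). For Gaussian inputs and $f=g+\omega^{-1/2}\sin(\omega x_1)$, both terms of the exact loss tend to zero as $\omega\to\infty$, while the gradient gap tends to infinity.

To recover derivatives in every direction, we need the inputs to vary in every direction.

**Assumption 2.1.** $P$ is the law of $A+\sigma G$, where $\sigma>0$, $A$ is an arbitrary random vector, and $G\sim\mathcal N(0,I_d)$ is independent of $A$.

This includes every Gaussian mixture whose component covariances are at least $\sigma^2I$. Each quadrature node then has a density, so $Q_\kappa f(X,Y)$ is defined almost surely. Our questions become the following.

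**Q1.** Does $\mathfrak L(f)$ bound the gradient gap uniformly over all surrogates?

**Q2.** How well does $\mathfrak L_{\rm grad}(f)$ bound it alone?

## 3. Theoretical Analysis

We begin with **Q1**.

**Theorem 3.1 (Dimension-free gradient certificate).** *Under Assumption 2.1, for every $d,\kappa\ge1$ and every admissible $f$,*
$$
\|\nabla f-\nabla g\|_P\ \le\ \frac{4\kappa}{\sigma}\sqrt{\mathfrak L(f)}\ +\ \frac{\sigma}{4\kappa}\,\|\nabla^2g\|_P. \tag{1}
$$
*The last term can be omitted if $g$ is a polynomial of degree at most $16\kappa^2$.*

See Appendix A for the proof. The usual interpolation inequality has the same form, with the regression loss in the first term and the Hessian of $f-g$ in the second. In (1), the surrogate's Hessian has disappeared. This matters for piecewise linear networks, whose gradients jump.

The two parts of the loss control different frequencies. Above Hermite degree $16\kappa^2$, the contributions of different quadrature nodes are almost orthogonal. They cannot cancel, so $\mathfrak L_{\rm grad}$ bounds this part of $\nabla f$ whatever the labels are. Below that degree, differentiation increases the norm by at most a factor $4\kappa/\sigma$, so regression suffices.

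**Proposition 3.2 (Tightness).** *Let $P=\mathcal N(0,I_d)$.*

*(i) If $2\le\kappa\le\sqrt d$ and $g$ is linear, some admissible $f$ has $\mathfrak L(f)\le C$ and gradient gap at least $c\kappa$.*

*(ii) If $\|\nabla f-\nabla g\|\le a\sqrt{\mathfrak L(f)}+b\|\nabla^2g\|$ holds for all $f,g$, with $a,b\ge0$, then $ab\ge1/7$.*

The product of the two coefficients in (1) is $1$. We now turn to **Q2**.

**Definition 3.3.** For independent standard Gaussian inputs, the *stability constant* is
$$
\mathfrak K(\kappa,d)=\sup_h\frac{\|\nabla h\|}{\|Q_\kappa h\|},
$$
where $h$ ranges over nonconstant admissible functions.

The trapezoid rule is exact for quadratic targets. For any such target, $\mathfrak K$ is therefore the best constant in $\|\nabla f-\nabla g\|\le\mathfrak K\sqrt{\mathfrak L_{\rm grad}(f)}$. For a general target, the identity $Q_\kappa(f-g)=R_g-R_f$ gives
$$
\|\nabla f-\nabla g\|\le\mathfrak K(\kappa,d)\Big(\sqrt{\mathfrak L_{\rm grad}(f)}+\sqrt{\mathfrak L_{\rm grad}(g)}\Big).
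$$

**Theorem 3.4 (Stability without value matching).** *For all $d\ge1$ and $\kappa\ge2$,*
$$
c\,\kappa\,e^{cd/\kappa^2}\ \le\ \mathfrak K(\kappa,d)\ \le\ C\,\kappa\,e^{Cd/\kappa^2}. \tag{2}
$$
*For one panel, $c\sqrt d\le\mathfrak K(1,d)\le C\sqrt d$.*

Thus the stability constant is finite for every discretization, although it is infinite for exact integration. It is far from monotone in $\kappa$. It has order $\sqrt d$ at $\kappa=1$, is exponential in $d$ at $\kappa=2$, returns to order $\sqrt d$ at $\kappa\asymp\sqrt d$, and then grows linearly.

The exponential regime has a geometric cause. When $\kappa\ll\sqrt d$, the endpoints and the first interior nodes lie on different thin shells around the origin. A wrong gradient on the data can then be offset on a shell that contains no data. This failure also appears in the empirical loss.

**Proposition 3.5 (Zero loss with reversed gradients).** *Let $\kappa\ge2$ and $g(x)=x_1$. There is a smooth admissible $f$ with the following property. For $n\ge2$ independent standard Gaussian inputs, with probability at least $1-3n^2e^{-cd/\kappa^2}$, the residual $R_f$ vanishes on every pair of inputs and $\nabla f=-\nabla g$ at every input.*

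Since all pairs are covered, no rule for selecting pairs avoids this example. Appendices B and C prove Theorem 3.4 and the two propositions.

**Remark.** Value matching may appear redundant, since adding a constant to a surrogate does not change its gradient. Theorems 3.1 and 3.4 show that, for a fixed $\kappa\ge2$, it turns a constant exponential in $d$ into one independent of $d$.

## 4. Guarantees for the Practical Algorithm

**Monotone Trajectories.** MATCH-OPT bins the inputs by label percentile and samples one input from each bin. Let $I_1,\dots,I_m$, with $m\ge2$, be consecutive intervals that partition $\mathbb R$ and satisfy $P(g\in I_i)=1/m$. Draw $X^{(i)}\sim P(\cdot\mid g\in I_i)$ independently. The population training loss, divided by $m$, is
$$
\mathfrak L^{\rm tr}(f)=\mathfrak L^{\rm tr}_{\rm grad}(f)+\mathfrak L_{\rm val}(f),\qquad \mathfrak L^{\rm tr}_{\rm grad}(f)=\frac1m\sum_{i=1}^{m-1}\mathbb E\,R_f\big(X^{(i)},X^{(i+1)}\big)^2.
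$$
For $\eta>0$, let $\Omega$ be the set of inputs whose labels are at distance at least $2\eta$ from every bin boundary.

**Theorem 4.1 (Certificate along monotone trajectories).** *Suppose Assumption 2.1 holds, $g$ is $\ell$-Lipschitz, $f$ is $\ell_f$-Lipschitz, and $\Omega$ contains at least half the mass of each bin. Let $\Lambda=\ell+\ell_f$ and $D^4=\mathbb E|X-Y|^4<\infty$. For every $\varepsilon>0$ and every*
$$
0<s\le\min\Bigg\{\sigma,\ \frac{\eta}{2\ell\sqrt{\log\big(8m(1+\Lambda^2D^2/\varepsilon)\big)}}\Bigg\},
$$
*we have*
$$
\|1_\Omega(\nabla f-\nabla g)\|_P\ \le\ \frac{7\kappa}{s}\sqrt{\mathfrak L^{\rm tr}(f)+\varepsilon}\ +\ \frac{s}{4\kappa}\|\nabla^2g\|_P.
$$

The surrogate's Lipschitz constant and the typical distance between inputs enter only through a logarithm. The proof is in Appendix D.

**Choice of Discretization.** Suppose $g\in C^3$. Let $Z_t=(1-t)X+tY$ and $J^2=\int_0^1\mathbb E\big(\frac{d^3}{dt^3}g(Z_t)\big)^2dt$. The trapezoid error for an integrand $\varphi$ is at most $(8\kappa^2)^{-1}\int_0^1|\varphi''|$, so $\sqrt{\mathfrak L(g)}\le J/(8\kappa^2)$. By (1), every surrogate with $\mathfrak L(f)\le\mathfrak L(g)+\varepsilon$ satisfies
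$$
\|\nabla f-\nabla g\|_P\le\frac{4\kappa\sqrt\varepsilon}{\sigma}+\frac1\kappa\Big(\frac{J}{2\sigma}+\frac\sigma4\|\nabla^2g\|_P\Big).
$$
For fixed $g$ and $P$, this bound is minimized at $\kappa\asymp\varepsilon^{-1/4}$, where it has order $\varepsilon^{1/4}$. More accurate integration beyond that point weakens the guarantee.

**Performance Gap.** Suppose $g$ is $\ell$-Lipschitz and $\nabla g$ is $\mu$-Lipschitz. Run $T$ ascent steps of size $\lambda$ on $f$ and on $g$, starting from the same $x^0\sim P$. The distance $e_k=|x_f^k-x_g^k|$ obeys
$$
e_{k+1}\le(1+\lambda\mu)e_k+\lambda|\nabla f(x_f^k)-\nabla g(x_f^k)|.
$$
Assume that each $x_f^k$ with $k<T$ has a density relative to $P$ of $L^2(P)$ norm at most $\Gamma$. Then Cauchy–Schwarz gives
$$
\mathbb E\big|g(x_f^T)-g(x_g^T)\big|\le T\lambda\ell(1+\lambda\mu)^{T-1}\,\Gamma\,\|\nabla f-\nabla g\|_P.
$$
This is an averaged form of the bound of Hoang et al. Under the stated coverage condition, (1) now bounds the performance gap in terms of the population training loss and the target's curvature.

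## 5. Related Work

To our knowledge, the stability of the discretized line-integral loss has not been studied. The closest work falls into three groups.

**Surrogates for Offline Optimization.** Hoang et al. (2024, Appendix B) show that zero exact loss on all pairs forces equal gradients. They also argue that reducing this loss reduces the gradient gap. The example in Section 2 shows that the latter claim needs further assumptions. Fadhel et al. (2026) use the line-integral objective, stated without a value term, for meta-learning. Lyu et al. (2026) analyze ranking losses. Qian et al. (2026) derive optimization guarantees from assumed accuracy along the search path.

**Learning Gradients from Values.** Zhu et al. (2025) identify the squared pairwise difference loss with the residual variance, and relate exact matching of differences to equality of derivatives. Mukherjee and Zhou (2006) and Sinay et al. (2020) fit first-order expansions between nearby inputs. Recent work also uses explicit gradient penalties (arXiv:2612.34297). Theorem 3.1 needs neither nearby pairs nor an added penalty.

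**Ridge Functions.** Decomposing sums of ridge functions by polynomial degree is a classical idea in tomography (Logan and Shepp, 1975; Davison and Grünbaum, 1981). Lemma A.1 applies it to ridge functions together with their angular derivatives. Appendix B uses the classical device of eliminating ridge functions by differentiation (see Pinkus, 2015).

## 6. Conclusion

We have shown that discretization gives gradient matching a uniform control over gradients that exact integration lacks. With value matching, the control is dimension-free and has optimal order in the number of panels. Without it, the best constant has order $\kappa\exp(\Theta(d/\kappa^2))$ for $\kappa\ge2$. The number of panels should therefore be viewed as a regularization parameter as well as a numerical one.

## A. Proof of Theorem 3.1

Throughout the appendices, $K=16\kappa^2$ and $Q=Q_\kappa$. We write $F=\sum_kF_k$ for the orthogonal decomposition by Hermite degree under a standard Gaussian measure, and $F_{\le K}$, $F_{>K}$ for partial sums. This decomposition is invariant under rotations. We use four standard facts (Janson, 1997; Wainwright, 2019).

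- **(G1)** Differentiation lowers Hermite degree by one, and $\|\nabla^jF\|^2=\sum_kk(k-1)\cdots(k-j+1)\|F_k\|^2$.
- **(G2)** Let $U,U'$ be jointly Gaussian, each standard, with cross-covariance $\rho I$. If $p,q$ have pure Hermite degree $k$, then $\mathbb E\,p(U)q(U')=\rho^k\langle p,q\rangle$.
- **(G3)** A polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L^4}\le3^{k/2}\|p\|$. By Hölder's inequality, it also satisfies $\|p\|\le3^k\|p\|_{L^1}$.
- **(G4)** An $L$-Lipschitz function $F$ satisfies $\mathbb P(|F(G)-\mathbb EF(G)|\ge t)\le2e^{-t^2/(2L^2)}$.

**Lemma A.1.** *Fix $a,b\in\mathbb R^d$. Let $X=a+\sigma G$ and $Y=b+\sigma G'$, where $G,G'$ are independent standard Gaussians. Put $\tilde f(\xi)=f(a+\sigma\xi)$. Then, for every target $g$,*
$$
\|\nabla\tilde f_{>K}\|^2\le5\kappa^2\,\mathbb E\,R_f(X,Y)^2.
$$

*Proof.* Write $(1-t_u,t_u)=s_u(\cos\theta_u,\sin\theta_u)$, with $s_u>0$ and $\theta_u\in[0,\pi/2]$. As a function of $t$, the angle has derivative $1/((1-t)^2+t^2)\ge1$. Hence $|\theta_u-\theta_v|\ge|u-v|/\kappa$. Define
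$$
U(\theta)=G\cos\theta+G'\sin\theta,\qquad U_u=U(\theta_u),\qquad W_u=U'(\theta_u).
$$
For each $u$, the vectors $U_u$ and $W_u$ are independent standard Gaussians. The $u$-th node is $c_u+\sigma s_uU_u$, where $c_u=(1-t_u)a+t_ub$. Moreover,
$$
Y-X=b-a+\sigma(\sin\theta_u-\cos\theta_u)U_u+\sigma s_u^{-1}W_u.
$$
The labels $g(X)$ and $g(Y)$ are functions of $U_0$ and $U_\kappa$, respectively. We can therefore write
$$
-R_f(X,Y)=\sum_{u=0}^\kappa\Big[\alpha^u(U_u)+W_u\cdot\nabla\beta^u(U_u)\Big],\qquad\beta^u(\xi)=\frac{w_u}{s_u^2}f(c_u+\sigma s_u\xi),
$$
with square-integrable functions $\alpha^u$. In particular, $\beta^0=\tilde f/(2\kappa)$.

The term $W_u\cdot\nabla\beta_k^u(U_u)$ is the derivative of $\beta_k^u(U(\theta))$ at $\theta_u$, so it has Hermite degree $k$ in $(G,G')$. Thus the degree-$k$ component of $-R_f$ is $\sum_uF_u$, where
$$
F_u=\alpha_k^u(U_u)+W_u\cdot\nabla\beta_k^u(U_u),\qquad n_u^2:=\mathbb EF_u^2=\|\alpha_k^u\|^2+k\|\beta_k^u\|^2.
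$$

Fix $k>K$ and $u\ne v$. Put $\vartheta=\theta_u-\theta_v$ and $\phi=\cos^k$. Differentiating (G2) in the two angles gives
$$
\mathbb EF_uF_v=\phi(\vartheta)\langle\alpha_k^u,\alpha_k^v\rangle+\phi'(\vartheta)\big(\langle\beta_k^u,\alpha_k^v\rangle-\langle\alpha_k^u,\beta_k^v\rangle\big)-\phi''(\vartheta)\langle\beta_k^u,\beta_k^v\rangle.
$$
Let $r=\sqrt k\,|\vartheta|\ge4|u-v|$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$ and $k-2\ge7k/8$, we have $\cos^{k-2}\vartheta\le e^{-7r^2/16}$. Also, $-\phi''(\vartheta)/k=(1-k\sin^2\vartheta)\cos^{k-2}\vartheta$. By Cauchy–Schwarz,
$$
|\mathbb EF_uF_v|\le\Big(\max\Big\{|\phi|,\frac{|\phi''|}{k}\Big\}+\frac{|\phi'|}{\sqrt k}\Big)n_un_v\le(r^2+r)e^{-7r^2/16}\,n_un_v.
$$
The last coefficient decreases for $r\ge4$. Its sum over $v\ne u$ is therefore at most
$$
2\sum_{j\ge1}(16j^2+4j)e^{-7j^2}<0.04.
$$
It follows that
$$
\mathbb E\Big(\sum_uF_u\Big)^2\ge0.96\sum_un_u^2\ge\frac{0.96}{4\kappa^2}\,k\|\tilde f_k\|^2.
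$$
Summing over $k>K$ and applying (G1) proves the lemma. ∎

*Proof of Theorem 3.1.* Write $X=A+\sigma G$ and $Y=B+\sigma G'$, and condition on $(A,B)=(a,b)$. Define $\tilde g(\xi)=g(a+\sigma\xi)$, and decompose
$$
\tilde f-\tilde g=(\tilde f-\tilde g)_{\le K}+\tilde f_{>K}-\tilde g_{>K}.
$$
The gradients of the first two terms are orthogonal. By (G1),
$$
\|\nabla(\tilde f-\tilde g)_{\le K}\|^2\le K\|\tilde f-\tilde g\|^2,\qquad\|\nabla\tilde g_{>K}\|^2\le K^{-1}\|\nabla^2\tilde g\|^2.
$$
Let $h=f-g$, and let $\mathbb E'$ denote expectation given $(A,B)$. Lemma A.1 yields
$$
\big(\mathbb E'|\nabla h(X)|^2\big)^{1/2}\le\frac\kappa\sigma\big(16\,\mathbb E'h(X)^2+5\,\mathbb E'R_f^2\big)^{1/2}+\frac\sigma{4\kappa}\big(\mathbb E'|\nabla^2g(X)|^2\big)^{1/2}. \tag{3}
$$
Taking $L^2$ norms over $(A,B)$ proves (1). If $g$ is a polynomial of degree at most $K$, then $\tilde g_{>K}=0$ and the last term is absent. ∎

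## B. Upper Bound in Theorem 3.4

Here $X,Y$ are independent standard Gaussians, and $M$ denotes any quantity of the form $Ce^{Cd/\kappa^2}$. We must show that $\|\nabla h\|\le M\kappa\|Qh\|$.

By mollification and dominated convergence, we may assume that $h$ is smooth and that all its derivatives grow at most exponentially. Lemma A.1 with $g=0$ gives
$$
\|\nabla h_{>K}\|\le\sqrt5\,\kappa\|Qh\|. \tag{4}
$$
It remains to treat degrees at most $K$. Assume first that $\kappa\ge8$.

**Averaging over Shifts.** Let $S_\tau(x,y)=(z_\tau,z_{1+\tau})$. This map slides a segment along its own line and has determinant one. For $\epsilon=\pm1/\kappa$,
$$
\int_0^\epsilon Qh\circ S_\tau\,d\tau=\sum_uw_u\big[h(z_{t_u+\epsilon})-h(z_{t_u})\big].
$$
The sum telescopes, which gives the exact identity
$$
B_\epsilon h:=h(z_1)+h(z_{1+\epsilon})-h(z_0)-h(z_\epsilon)=\frac2\epsilon\int_0^\epsilon Qh\circ S_\tau\,d\tau. \tag{5}
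$$
Sliding changes the Gaussian measure. The next lemma bounds the cost when the direction of the slide is chosen according to $|x|$.

**Lemma B.1.** *Let $\tau$ lie between $0$ and $\epsilon$, and let $\Phi(x,y)$ be square-integrable. Suppose that one of the following holds:*

*(a) $\Phi$ is a polynomial of degree at most two.*

*(b) For each $x$, $\Phi$ is a polynomial of degree at most two in $y$, and it vanishes unless $\operatorname{sgn}(\epsilon)(|x|^2-d)\ge-\sqrt d$.*

*Then $|\mathbb E[\Phi\cdot F\circ S_\tau]|\le M\|\Phi\|\|F\|$ for every square-integrable $F$. Consequently,*
$$
|\mathbb E[\Phi\,B_\epsilon h]|\le M\|\Phi\|\,\|Qh\|.
$$

*Proof.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^{2d}$. Cauchy–Schwarz and a change of variables bound $|\mathbb E[\Phi\cdot F\circ S_\tau]|$ by $\|F\|(\mathbb E\,\Phi^2\rho)^{1/2}$, where
$$
\rho=\frac{\gamma}{\gamma\circ S_\tau}=\exp\big(\tau(|y|^2-|x|^2)+\tau^2|y-x|^2\big).
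$$
With $a=2\tau+4\tau^2$ and $b=2\tau-4\tau^2$,
$$
\rho^2\le\exp\big(8\tau^2d+a(|y|^2-d)-b(|x|^2-d)\big).
$$
Here $|a|,|b|\le5|\tau|/2\le5/16$, and $b$ has the sign of $\tau$. For $|t|\le5/16$,
$$
\mathbb E\,e^{t(|G|^2-d)}=e^{-td}(1-2t)^{-d/2}\le e^{Ct^2d}.
$$
In case (a), this gives $\mathbb E\rho^2\le M$. By (G3), $\mathbb E\,\Phi^2\rho\le9\|\Phi\|^2(\mathbb E\rho^2)^{1/2}\le M\|\Phi\|^2$.

In case (b), every $x$ satisfying the stated condition has $\mathbb E_Y\rho^2\le\exp(Cd/\kappa^2+C\sqrt d/\kappa)\le M$. Apply (G3) in $Y$ alone, and then integrate over $X$.

The last assertion follows from (5). ∎

**Degrees Three to $K$.** Define $D_t=t\nabla_x-(1-t)\nabla_y$. Then $D_t[h(z_{t'})]=(t-t')\nabla h(z_{t'})$, so three such operators eliminate three terms of $B_\epsilon h$:
$$
(D_\epsilon\otimes D_{1+\epsilon}\otimes D_1)B_\epsilon h=-\epsilon(1+\epsilon)\nabla^3h(x). \tag{6}
$$

Let $\delta$ be the Gaussian adjoint of $\nabla_x$, acting on one tensor index. For a tensor field $\Psi(x)$, put $\|\Psi\|_{(j)}^2=\sum_k(1+k)^j\|\Psi_k\|^2$. For $j\le3$, (G1) shows that this is comparable, with absolute constants, to $\sum_{i\le j}\|\nabla^i\Psi\|^2$. By duality, $\delta$ raises degree $k$ to degree $k+1$ with norm at most $\sqrt{k+1}$. Hence $\|\delta^j\Psi\|\le C\|\Psi\|_{(j)}$.

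Let $\Psi$ be a smooth symmetric three-tensor field whose derivatives grow polynomially. Pairing (6) with $\Psi$ and integrating by parts gives
$$
-\epsilon(1+\epsilon)\,\mathbb E\langle\Psi,\nabla^3h\rangle=\mathbb E[\Phi\,B_\epsilon h], \tag{7}
$$
where
$$
\Phi=\epsilon(1+\epsilon)\,\delta^3\Psi-(1-2\epsilon^2)\,y\cdot\delta^2\Psi-\epsilon(1-\epsilon)\langle yy^\top-I,\delta\Psi\rangle.
$$
We have $\mathbb E(Y\cdot v)^2=|v|^2$ for a vector $v$, and $\mathbb E\langle YY^\top-I,V\rangle^2=2|V|^2$ for a symmetric matrix $V$. Therefore
$$
\|\Phi\|\le C\big(\kappa^{-1}\|\Psi\|_{(3)}+\|\Psi\|_{(2)}\big).
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\nu(x)=(|x|^2-d)/\sqrt d$, $\chi_+=\chi\circ\nu$ and $\chi_-=1-\chi_+$. Where $|\nu|\le1$, we have $|\nabla\nu|\le2\sqrt2$, $|\nabla^2\nu|=2$ and $\nabla^3\nu=0$. Multiplication by $\chi_\pm$ thus has norm at most $C$ in $\|\cdot\|_{(j)}$ for $j\le3$.

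Apply (7) and Lemma B.1(b) to $\chi_+\Psi$ with $\epsilon=1/\kappa$, and to $\chi_-\Psi$ with $\epsilon=-1/\kappa$. Adding the two bounds gives
$$
|\mathbb E\langle\Psi,\nabla^3h\rangle|\le M\|Qh\|\big(\|\Psi\|_{(3)}+\kappa\|\Psi\|_{(2)}\big). \tag{8}
$$
Now choose
$$
\Psi=\sum_{k=3}^K\frac{\nabla^3h_k}{(k-1)(k-2)},\qquad N^2=\sum_{k=3}^Kk\|h_k\|^2.
$$
By (G1), the left side of (8) is $N^2$, while $\|\Psi\|_{(2)}\le CN$ and $\|\Psi\|_{(3)}\le C\kappa N$. Hence $N\le M\kappa\|Qh\|$. Together with (4), this gives
$$
\|\nabla h_{\ge3}\|\le M\kappa\|Qh\|. \tag{9}
$$

**Degrees One and Two.** Let $p=h_1+h_2$, $r=h_{\ge3}$ and $\Phi=p(y)-p(x)$. Then
$$
B_\epsilon p=2\Phi+\epsilon(y-x)^\top(\nabla^2p)(y-x).
$$
Under exchange of $x$ and $y$, the last term is symmetric and $\Phi$ is antisymmetric. So $\mathbb E[\Phi B_\epsilon p]=2\|\Phi\|^2=4\|p\|^2$.

We also have $B_\epsilon p=B_\epsilon h-B_\epsilon r$, and $B_\epsilon r=F+F\circ S_\epsilon$ with $F=r(y)-r(x)$. Lemma B.1(a) therefore gives $\|p\|\le M(\|Qh\|+\|r\|)$. Since $\|r\|\le\|\nabla r\|$ and $\|\nabla p\|\le\sqrt2\|p\|$, inequality (9) completes the proof for $\kappa\ge8$.

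**Fewer than Eight Panels.** Now $K$ is bounded, and it suffices to show that $\|\nabla h\|\le Ce^{Cd}\|Qh\|$. Put $p=h_{\le K}$ and $r=h_{>K}$.

The $u$-th node has law $\mathcal N(0,s_u^2I)$ with $1/2\le s_u^2\le1$. Its density relative to $\mathcal N(0,I)$ is at most $2^{d/2}$. Cauchy–Schwarz thus gives $\|Qr\|_{L^1}\le\sqrt{2d}\,2^{d/4}\|\nabla r\|$. Since $Qp=Qh-Qr$ is a polynomial of degree at most $K$, (4) and (G3) give $\|Qp\|\le Ce^{Cd}\|Qh\|$.

Finally, $\nabla p(x)=V(x,x)$ for $V=\nabla_yQp$, and $\|V\|\le\sqrt K\|Qp\|$. Expand $V$ in the orthonormal Hermite products $H_\alpha(x)H_\beta(y)$. There are at most $(2d+1)^K$ terms, and (G3) gives $\|H_\alpha(X)H_\beta(X)\|\le3^{K/2}$ for each. Therefore
$$
\|\nabla p\|\le3^{K/2}(2d+1)^{K/2}\|V\|\le Ce^{Cd}\|Qh\|.
$$
Combining this with (4) completes the proof. ∎

## C. Lower Bounds and the One-Panel Rule

**A Cutoff Adapted to the Nodes.** Let $\kappa\ge2$, and recall that $s_u^2=1-2t_u(1-t_u)$. Direct calculation gives
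$$
\frac1\kappa\le1-s_1^2\le\frac2\kappa,\qquad s_u^2\le s_1^2-\frac1{2\kappa}\quad\text{for }2\le u\le\kappa-2.
$$
Let $b=1$ if $\kappa=2$, and $b=1/2$ otherwise. Choose a smooth $\psi$ with $|\psi|\le1$ and $|\psi'|\le C\kappa$ such that
$$
\psi(q)=\begin{cases}1,&q\ge1-1/(8\kappa),\\-b,&|q-s_1^2|\le1/(8\kappa),\\0,&q\le s_1^2-3/(8\kappa).\end{cases}
$$
Then $\sum_uw_u\psi(s_u^2)=0$. Define
$$
\mathcal E=\max\Big\{\Big|\frac{|X|^2}{d}-1\Big|,\ \Big|\frac{|Y|^2}{d}-1\Big|,\ \frac{|X\cdot Y|}{d}\Big\},\qquad q(t)=\frac{|Z_t|^2}{d}.
$$
We have $|q(t_u)-s_u^2|\le\mathcal E$, and $|q'(t)|\le4(1+\mathcal E)$ on $[0,1]$. Bernstein's inequality gives $\mathbb P(\mathcal E\ge t)\le6e^{-cd\min(t,t^2)}$. In particular, $\|\mathcal E\|_{L^8}\le C/\sqrt d$.

Call a pair *good* if $\mathcal E<1/(8\kappa)$. A pair fails to be good with probability at most $6e^{-c_0d/\kappa^2}$, for an absolute $c_0>0$. For a good pair, $\psi(|x|^2/d)$ is constant near the $u$-th node, with value $\psi(s_u^2)$.

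*Proof of Proposition 3.5.* Take $f(x)=x_1-2x_1\psi(|x|^2/d)$. For a good pair, $\nabla f=-\nabla g$ at both endpoints, and
$$
R_f=2(Y_1-X_1)\sum_uw_u\psi(s_u^2)=0.
$$
A union bound over pairs finishes the proof. ∎

**Lower Bound in (2) for $d\ge\kappa^2$.** For $0<\xi\le1$, let
$$
h(x)=\sin(\xi\kappa x_1)\,\psi(|x|^2/d),\qquad V=Y_1-X_1.
$$
Node $u$ contributes to $Qh$ only if $q(t_u)\ge1-3/\kappa$. This forces $\min(u,\kappa-u)\le3+\kappa\mathcal E$, so at most $8+2\kappa\mathcal E$ nodes contribute. Each contributes at most $C(|V|+1+\mathcal E)$ in absolute value. Since $\|\kappa\mathcal E\|_{L^8}\le C$, we obtain $\|Qh\|_{L^4}\le C$.

Write $a_u=\cos(\xi\kappa X_1+u\xi V)$. For a good pair,
$$
Qh=\frac{\xi V}{2}\big[(a_0-a_1)+(a_\kappa-a_{\kappa-1})\big],\qquad\text{so}\qquad|Qh|\le\xi^2V^2.
$$
Applying Hölder's inequality on the remaining event gives
$$
\|Qh\|\le C\big(\xi^2+e^{-c_0d/(4\kappa^2)}\big). \tag{10}
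$$

The event $\sum_{j\ge2}X_j^2\ge d$ is independent of $X_1$. Its probability is positive for every $d\ge2$ and tends to $1/2$, so it is at least $c$. On this event, $|\nabla h(X)|=\xi\kappa|\cos(\xi\kappa X_1)|$. Since $\mathbb E\cos^2(\omega X_1)\ge1/2$ for every $\omega$,
$$
\|\nabla h\|\ge c\,\xi\kappa. \tag{11}
$$
Choosing $\xi=e^{-c_0d/(8\kappa^2)}$ in (10) and (11) proves the lower bound. ∎

**Lower Bound in (2) for $d<\kappa^2$.** It suffices to show that $\mathfrak K\ge c\kappa$. We may use a complex test function, because its real or imaginary part has at least the same ratio of norms. Put
$$
r=\kappa^{1/3},\qquad\zeta=\frac r2+i\pi r^2,\qquad h(x)=e^{\zeta x_1}.
$$
Then $\|\nabla h\|^2\ge r^4e^{r^2/2}$. Summing a geometric series gives $Qh=-e^{\zeta x_1}H(x_1-y_1)$, where
$$
H(v)=\zeta v\sum_uw_ue^{-\zeta t_uv}=(1-e^{-\zeta v})\,z\coth z,\qquad z=\frac{\zeta v}{2\kappa}.
$$
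By antisymmetry of $Qh$ and a Gaussian change of mean,
$$
\|Qh\|^2=2e^{r^2/2}\,\mathbb E\big[|H(V)|^21_{V>0}\big],\qquad V\sim\mathcal N(r,2).
$$
If $|v-r|\le r/2$, then
$$
\Big|z-\frac{i\pi}2\Big|\le\frac3{8r}+\frac{\pi|v-r|}{2r}\le\frac38+\frac\pi4<\frac\pi2.
$$
The function $z\coth z$ is analytic in the open disc of radius $\pi/2$ about $i\pi/2$, and it vanishes at the center. Hence $|H(v)|\le C(1+|v-r|)/r$ in this range.

For all other $v>0$, we use $|H(v)|\le|\zeta|v\le4r^2v$. These values contribute at most $Cr^6e^{-cr^2}\le Cr^{-2}$ to the expectation. Thus $\|Qh\|^2\le Cr^{-2}e^{r^2/2}$, and $\mathfrak K\ge cr^3=c\kappa$. ∎

**The One-Panel Rule.** The degree-$k$ Hermite component of $x\cdot\nabla h$ is $e_k=kh_k+\Delta h_{k+2}$. The degree-$k$ component of $2Q_1h$ is therefore
$$
y\cdot\nabla h_k(x)-x\cdot\nabla h_k(y)+e_k(y)-e_k(x).
$$
The first two terms sum to $h_1(y)-h_1(x)$ for $k=1$, and they cancel for $k=2$. For $k\ge3$, the four terms have different degrees in $x$ and are orthogonal. Hence
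$$
2\|Q_1h\|^2=\|2h_1+\Delta h_3\|^2+\|2h_2+\Delta h_4\|^2+\sum_{k\ge3}\big(k\|h_k\|^2+\|e_k\|^2\big).
$$
For $k=3,4$, we have $\|\Delta h_k\|\le\sqrt d\,\|\nabla^2h_k\|\le C\sqrt d\,\|h_k\|$. This proves $\mathfrak K(1,d)\le C\sqrt d$.

Conversely, take $h=h_1+h_3$ with $h_1=x_1$ and $h_3=-x_1(|x|^2-d-2)/(d+2)$. Then $\Delta h_3=-2h_1$ and $\|h_3\|^2=2/(d+2)$. So $\|Q_1h\|^2=12/(d+2)$, while $\|\nabla h\|\ge1$. This completes the proof of Theorem 3.4. ∎

*Proof of Proposition 3.2.* For (i), take $f=g+h$, with $h$ as in (10) and (11) and $\xi=1$. Then $|h|\le1$, $\|Qh\|\le C$ and $\|\nabla h\|\ge c\kappa$.

For (ii), take $f=0$ and $g=\sin(\omega x_1)$. Then $\mathfrak L(f)\le3/2$, $\|\nabla g\|\ge\omega/\sqrt2$ and $\|\nabla^2g\|\le\omega^2/\sqrt2$. Thus $\omega\le\sqrt3\,a+b\omega^2$ for every $\omega>0$. This forces $ab\ge1/(4\sqrt3)>1/7$. ∎

## D. Proof of Theorem 4.1

Assumption 2.1 also holds with $s$ in place of $\sigma$. Write $X=A+sG$, and let $Y=B+sG'$ be an independent copy. Put
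$$
h=f-g,\qquad\bar g(a)=\mathbb E\,g(a+sG),\qquad q=e^{-\eta^2/(4\ell^2s^2)}.
$$
The choice of $s$ ensures that $q\le1/(8m)$ and $8m\Lambda^2D^2q\le\varepsilon$. By (G4), the event $E_X=\{|g(X)-\bar g(A)|\ge\eta\}$ has probability at most $2q^2$. The same holds for the analogous event $E_Y$.

Let $\mathcal C_i$ be the set of $a$ for which $\bar g(a)$ lies in $I_i$ at distance at least $\eta$ from the bin boundaries. Let $\mathcal C=\bigcup_i\mathcal C_i$. If $X\in\Omega$, $g(X)\in I_i$ and $E_X$ fails, then $A\in\mathcal C_i$. Hence
$$
\mathbb P(A\in\mathcal C_i)\ge\frac1{2m}-2q^2\ge\frac1{4m}.
$$
Assign to each bin $i$ an adjacent bin $i'$, and define the weight
$$
W=\sum_{i=1}^m\frac{1\{A\in\mathcal C_i,\ B\in\mathcal C_{i'}\}}{\mathbb P(B\in\mathcal C_{i'})}.
$$
Then $W\le4m$ and $\mathbb E[W\mid A]=1_{\mathcal C}(A)$.

If $W>0$ and both $E_X$ and $E_Y$ fail, then $X$ and $Y$ lie in adjacent bins. Since $R_f^2$ is symmetric,
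$$
\mathbb E\big[R_f^2\,1\{X,Y\text{ lie in adjacent bins}\}\big]=\frac2m\,\mathfrak L^{\rm tr}_{\rm grad}(f).
$$
On $E_X\cup E_Y$, we use $|R_f|\le\Lambda|X-Y|$ and Cauchy–Schwarz. Together these give
$$
\mathbb E[WR_f^2]\le8\,\mathfrak L^{\rm tr}_{\rm grad}(f)+8m\Lambda^2D^2q\le8\,\mathfrak L^{\rm tr}_{\rm grad}(f)+\varepsilon.
$$

Inequality (3), with $s$ in place of $\sigma$, holds for every value of $(A,B)$. Taking its $L^2$ norm with weight $W$ yields
$$
\big(\mathbb E\,1_{\mathcal C}(A)|\nabla h(X)|^2\big)^{1/2}\le\frac\kappa s\sqrt{40\big(\mathfrak L^{\rm tr}(f)+\varepsilon\big)}+\frac s{4\kappa}\|\nabla^2g\|_P.
$$
Finally, $1_\Omega(X)\le1_{\mathcal C}(A)+1_{E_X}$. Since $D\ge s$ and $m\ge2$,
$$
\mathbb E\,1_{E_X}|\nabla h(X)|^2\le2\Lambda^2q^2\le\frac{\varepsilon}{128s^2}.
$$
The theorem follows because $\sqrt{40}+1/\sqrt{128}<7$. ∎

## E. Limitation

Our positive results concern population losses and gradient error on the input distribution. They do not certify gradients far from the data, which is why the performance bound in Section 4 needs a coverage condition. Theorem 4.1 also excludes inputs whose labels lie near bin boundaries. The lower bounds are worst-case statements, and we have not tested whether neural network training finds the surrogates that attain them.

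Assumption 2.1 may admit weaker replacements, but it cannot simply be removed. Let $P$ be uniform on the unit sphere in dimension $d\ge2$, and let $g=0$. Take $f(x)=\epsilon\,\phi((|x|^2-1)/\epsilon)$, where $\phi$ is smooth and compactly supported, $\phi(0)=0$ and $\phi'(0)=1$. The two endpoint terms of $Q_\kappa f$ cancel, and the interior terms tend to zero boundedly as $\epsilon\to0$. Thus $\mathfrak L(f)\to0$, while the gradient gap stays equal to $2$.
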